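# On the Memory of Best Responses in Robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a robust POMDP (RPOMDP) is evaluated against its worst-case nature policy. For discounted reward, Krale et al. showed that nature needs only the agent's current memory state and the extreme points of the uncertainty set. We determine how far this theorem extends among all bounded Borel objectives. First, exact best responses with $m$ memory states of their own always exist if and only if the objective is lower semicontinuous and has at most $m$ nonconstant residuals up to positive affine maps. Second, near-optimal responses with no memory of their own always exist if and only if the objective combines variable discounting with a monotone function of the events that recur forever. Third, in graph-preserving models, one extra bit handles arbitrary functions of these events. The first two results need neither convexity nor graph preservation. Their converses hold in a single one-state RPOMDP, in which some steps are invisible to the objective.

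## 1 Introduction

In an RPOMDP, an agent acts under partial observability while an adversary, called *nature*, picks the dynamics from an uncertainty set. Evaluating an agent policy means finding nature's *best response* to it. In principle, this response may depend on the whole history.

Krale et al. [1, Theorem 3] remove this dependence. They consider discounted reward and rectangular, convex, closed, graph-preserving uncertainty. For every agent policy, they obtain a best response that maps the agent's memory state to an extreme point of the uncertainty set. The agent's memory may be infinite, as it typically is for belief-based policies.

Safety, recurrence and long-run performance are not discounted objectives. For agents with infinite memory, it is therefore unclear whether an evaluator may search the same small class of nature policies. The theory of countable MDPs settles related questions for individual objectives [4, 7–10]. We classify all bounded Borel objectives, with the following contributions:

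**(1) We determine the memory of exact best responses (Section 3).** It equals a Myhill–Nerode-type index of the objective. The theorem of [1] is a special case, and two of its hypotheses are unnecessary.

**(2) We characterize when the agent's memory suffices up to any error (Section 4).** The resulting class contains discounted reward, reachability, safety and generalized Büchi objectives. It cannot be enlarged by giving nature a clock or randomization.

**(3) We show that one bit covers all Muller objectives (Section 5).** This holds under the structural assumptions of [1]. In general countable MDPs, even Büchi objectives need unbounded memory [7, 8].

## 2 Preliminaries: Robust POMDPs

We write $\Delta(Y)$ for the discrete probability distributions on $Y$. We fix a finite set $C$ of *colours*. For $w\in C^\omega$, $\mathrm{Inf}(w)$ is the set of colours that occur infinitely often.

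**Definition 1 (RPOMDP).** An RPOMDP consists of:

- finite sets $S$, $A$ and $\Omega$ of states, actions and observations;
- an initial distribution $b_0\in\Delta(S)$;
- nonempty compact sets $P_{s,a}\subseteq\Delta(S\times\Omega)$, whose product is the uncertainty set $\mathcal U$;
- a colouring $\mathrm{col}\colon S\times A\to C\cup\{\bot\}$. Steps coloured $\bot$ are *silent*.

**Policies.** An agent policy $\pi$ has a memory space $X$, an initial memory state, an action rule $\sigma\colon X\to\Delta(A)$ and an update rule $\tau\colon X\times A\times\Omega\to\Delta(X)$. It induces the *nature MDP* of [1]. In state $z=(s,x,a)$, nature picks $p\in P_{s,a}$. Then $(s',o)\sim p$, $x'\sim\tau(x,a,o)$ and $a'\sim\sigma(x')$ give the next state.

The set $Z$ of reachable states is countable. We write $\mu$ for the initial distribution on $Z$, and $\mathbb E_{z,p}$ for expectation over the next state. For bounded $v$, the map $p\mapsto\mathbb E_{z,p}[v]$ is linear. Its minimum and maximum are thus attained at extreme points of $\operatorname{conv}P_{s,a}$, and these lie in $P_{s,a}$.

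A general nature policy maps each finite history to a point of $\operatorname{conv}P_{s,a}$, which covers randomization. We compare it with two restricted classes:

- An *extreme $m$-state policy* has a set $Q$ of at most $m$ memory states and a map from $Q\times X$ to the extreme points of $\operatorname{conv}\mathcal U$. It updates its state deterministically from the last transition.
- A *relaxed $m$-state policy* may also read the time, use non-extreme points, and randomize its choices and updates with fresh coins.

Since $\mathcal U$ is a product, choosing one extreme point for each $(q,z)$ defines such a map on $Q\times X$. Extreme 1-state policies are exactly those of [1, Theorem 3].

**Structural Assumptions.** An RPOMDP is *graph-preserving* if, for each $(s,a)$, all elements of $P_{s,a}$ have the same support. We assume this only in Section 5, and we never assume convexity. An *instance* is an RPOMDP with an agent policy such that every possible play has infinitely many non-silent steps. This condition is automatic when there are no silent steps, as in [1].

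**Objective.** An *objective* is a bounded Borel function $f\colon C^\omega\to\mathbb R$. The value of a nature policy is the expectation of $f$ on the colours of the non-silent steps. Nature minimizes the value. An *$\varepsilon$-best response* comes within $\varepsilon$ of the infimum over all nature policies, and a *best response* attains it.

All our converses use the *test model*. It has one state and actions $C\cup\{\bot\}$, each coloured by itself. Its observations are $0$ and $1$, and nature picks the probability of $1$ from $[1/4,3/4]$. This model is convex and graph-preserving.

## 3 Exact Best Responses

After a finite word $u$, nature faces the *residual* objective $f_u(w)=f(uw)$.

**Definition 2 (Index).** Residuals $f_u$ and $f_{u'}$ are *equivalent* if $f_{u'}=\alpha+\beta f_u$ for some $\alpha\in\mathbb R$ and $\beta>0$. The *index* of $f$ is the number of equivalence classes of nonconstant residuals.

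**Theorem 1.** *For every objective $f$ and every $m\ge1$, the following are equivalent:*

*(a) Every instance has an extreme $m$-state best response.*

*(b) Every instance on the test model has a relaxed $m$-state best response.*

*(c) $f$ is lower semicontinuous and has index at most $m$.*

The proof is in Appendix A. Equivalent residuals rank all lotteries alike, so nature need not tell them apart. Inequivalent nonconstant residuals disagree on some pair of lotteries, and an agent can confront nature with that pair.

**Example 1.** The discounted return is continuous and satisfies $f_u=\text{const}+\gamma^{|u|}f$. Hence Theorem 1 gives [1, Theorem 3] without convexity or graph preservation. Reaching a goal colour is also lower semicontinuous and has index at most one.

For nonconstant rewards $R$ and $\beta,\gamma\in(0,1)$, the quasi-hyperbolic return $R(c_0)+\beta\sum_{t\ge1}\gamma^tR(c_t)$ has index two. Discount weights $\gamma_1^t+\gamma_2^t$ with $0<\gamma_1<\gamma_2<1$ give infinite index, because the ratio of consecutive weights is strictly increasing.

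## 4 Approximate Best Responses

For evaluation, it is enough that $\varepsilon$-best responses exist for every $\varepsilon>0$. This admits more objectives.

**Definition 3 (Stopping objective).** Let $\lambda\colon C\to[0,1]$ and $R\colon C\to\mathbb R$. Put $C_1=\{c:\lambda(c)=1\}$, and let $\varphi$ be a real function on the nonempty subsets of $C_1$. For $w=c_0c_1\cdots$, put $\Lambda_t=\prod_{j<t}\lambda(c_j)$. The associated *stopping objective* is

$$f(w)=\sum_{t\ge0}\Lambda_t\,(1-\lambda(c_t))\,R(c_t)+\Lambda_\infty\,\varphi(\mathrm{Inf}(w)).$$

The last term is read as zero when $\Lambda_\infty=0$. Otherwise $\mathrm{Inf}(w)\subseteq C_1$, so the term is defined. The objective is *monotone* if $F\subseteq F'$ implies $\varphi(F)\le\varphi(F')$.

In words, colour $c$ stops the play with probability $1-\lambda(c)$ and then pays $R(c)$. A play that never stops is paid according to its recurring colours.

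**Theorem 2.** *For every objective $f$, the following are equivalent:*

*(a) Every instance has an extreme 1-state $\varepsilon$-best response for every $\varepsilon>0$.*

*(b) Every instance on the test model has a relaxed 1-state $\varepsilon$-best response for every $\varepsilon>0$.*

*(c) $f$ is a monotone stopping objective.*

The proof is in Appendix B. Its main step is a deletion construction. Given a word $w$ and an infinite subsequence $w'$, we build an agent that an unrestricted nature can drive to output $w$ with high probability. Against every 1-state nature, the same agent almost surely ends up outputting a suffix of $w'$. This forces $f$ to be monotone under deletion of colours in $C_1$, which determines its form.

**Example 2.** Monotone stopping objectives include avoiding a bad colour forever, visiting each of several goals infinitely often, and $\limsup_tR(c_t)$.

The long-run average is not of this form. For it, the failure is as large as possible and requires no silent steps.

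**Proposition 1.** *Let $f$ be the limit inferior of the average of rewards in $\{0,1\}$, and let $\varepsilon>0$. Some convex, graph-preserving instance without silent steps has value $1$ against every map $X\to\mathcal U$, but worst-case value below $\varepsilon$.*

## 5 Best Responses with One Additional Bit

Parity, Rabin, Streett and Muller objectives are stopping objectives with $\lambda\equiv1$, but they are generally not monotone. Graph preservation limits the memory they require to one bit, whatever the number of colours.

**Theorem 3.** *For every stopping objective, every graph-preserving instance and every $\varepsilon>0$, there is an extreme 2-state $\varepsilon$-best response.*

The proof is in Appendix C. Under graph preservation, almost every play either recurs at all states of a closed class or eventually leaves each finite set for good. The first case needs no memory. In the second, the current state tells nature which colour to seek, and the bit records whether it has been found.

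A nonconstant stopping objective determines its $\lambda$ and $\varphi$. By Theorem 2, the bit is therefore necessary for *every* non-monotone stopping objective.

**Corollary 1.** *Let $f$ be the indicator of a language accepted by a deterministic Muller automaton with $n$ states. Every graph-preserving instance has an extreme $2n$-state $\varepsilon$-best response for every $\varepsilon>0$.*

The following standard example (see [7, 8]) shows that Theorem 3 needs graph preservation.

**Example 3.** Widen the interval of the test model to $[0,1]$. The agent wins if colour $c$ occurs finitely often. In each round, it plays another colour and counts observations until the first $0$. If the count is $n$, it abandons $c$ forever with probability $2^{-n}$. Otherwise it plays $c$ and starts a new round.

Large, increasing counts bring the value arbitrarily close to $0$. An extreme finite-state policy produces only finitely many different counts, so its value is $1$.

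## 6 Related Work

**RPOMDP evaluation.** Our starting point is [1], whose nature MDP we use throughout. Kraske et al. [14] analyze finite-state controllers under perturbed observations. Latha et al. [15, 16] relate RPOMDPs with $\omega$-regular and reward objectives to partially observable games. Grand-Clément, Si and Wang [17] characterize the *uncertainty sets* that permit dynamic programming in robust MDPs, whereas we vary the *objective*.

**Countable MDPs.** Strauch [2], Blackwell [3] and Ornstein [4] establish good stationary policies for total rewards. Hill and Pestien [5] give sufficient conditions on a payoff for good Markov policies.

The closest results are due to Kiefer, Mayr, Shirmohammadi, Totzke and Wojtczak. Co-Büchi objectives admit stationary $\varepsilon$-optimal policies under finite branching [7]. Büchi objectives defeat Markov policies [8]. A step counter and one bit suffice for parity objectives [9], and the counter can be dropped when all policies are transient [10]. Theorem 3 needs neither a counter nor transience, and covers all Muller objectives.

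**Characterizations.** Gimbert [6] gives sufficient conditions for stationary optimal policies in finite MDPs. Kozachinskiy [11] shows that the continuous payoffs with this property are the multi-discounted ones, which is the counterpart of Theorem 1 for continuous $f$ and $m=1$. In deterministic games, residuals govern the memory of safety objectives [12], and positionality has been characterized in the presence of a neutral letter [13]. Our silent steps play the role of that letter.

**Borrowed techniques.** The sufficiency proof for Theorem 1 follows negative dynamic programming [2], and Lemma 2 extends the affine-residual argument of [11]. Lemma 3 is inspired by the tree-shaped counterexample in [8]. Lemma 4 is Blackwell's discounting argument [3]. The two safety thresholds in Appendix B come from [7], and the overlapping finite regions in Appendix C come from [8, 10].

## 7 Conclusion & Discussion

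We have identified all bounded Borel objectives for which the best-response theorem of [1] holds, exactly or approximately. One further bit extends the approximate version to all stopping objectives.

**Limitations.** The converses of Theorems 1 and 2 use silent steps. These can be replaced by a colour that $f$ ignores, if one exists. Otherwise, we claim no converse for the subclass of models without silent steps. We retain rectangular, dynamic uncertainty and discrete distributions. Our results bound memory and give no running times.

**Practical recommendations.** For a monotone stopping objective, an evaluator loses nothing by searching over maps from the agent's memory to extreme points. For other stopping objectives in graph-preserving models, it should add one bit. For long-run averages and agents with infinite memory, a search over such maps can be entirely misleading.

## A Exact Best Responses

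This appendix proves Theorem 1. The implication (a)⇒(b) is immediate.

### A.1 Sufficiency

*Proof of (c)⇒(a).* Let $v(u,z)$ be the infimum of the expectation of $f_u$ over nature policies started in $z$. Write $uz$ for $u$ followed by the colour of $z$, or for $u$ itself if $z$ is silent. Conditioning on the first step gives

$$v(u,z)\ge\min_p\mathbb E_{z,p}[v(uz,\cdot)].\tag{1}$$

If $f_{u'}=\alpha+\beta f_u$ with $\beta>0$, then $f_{u'z}=\alpha+\beta f_{uz}$ and $v(u'z,\cdot)=\alpha+\beta v(uz,\cdot)$. Thus $z$ and the class of $f_u$ determine both the class of $f_{uz}$ and the minimizers in (1).

Nature stores the class of the current residual and plays an extreme minimizer. Once the residual is constant, its choices are irrelevant, so no memory state is needed for that case. This defines an extreme $m$-state policy.

Let $w$ be the colour word of the play and $u_t$ the part produced before time $t$. By (1), $v(u_t,z_t)$ is a bounded supermartingale under this policy. It is at least $\inf_yf(u_ty)$, which increases to $f(w)$ because $|u_t|\to\infty$ and $f$ is lower semicontinuous. Hence $\mathbb E f(w)\le\mathbb E\,v(u_0,z_0)$. The right side is a lower bound on the value of every nature policy. ∎

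### A.2 Necessity

We describe agent policies for the test model as programs, whose configurations are the memory states. A program can output colours and, during silent steps, toss coins and erase information.

It can also *ask a question*: it takes an odd number $n$ of silent steps and reads the majority observation as yes or no. By Hoeffding's inequality, nature can obtain either answer with probability at least $1-e^{-n/8}$.

Before branches of a program merge, we pad them with silent steps to equal duration. The memory state then determines the time, so a clock does not help nature.

The following two lemmas prove (b)⇒(c).

**Lemma 1.** *If $f$ is not lower semicontinuous, some instance on the test model has no best response at all.*

*Proof.* There are a word $w$, a number $b<f(w)$, and words $w_n$ that agree with $w$ on the first $n$ letters and satisfy $f(w_n)\le b$. Choose numbers $f(w)>b_1>b_2>\cdots$ tending to $b$.

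The program outputs $w$ and asks a question after each letter. If the first yes comes at question $n$, it completes its output to $w_n$ or to $w$ at random, with expected payoff $b_n$. Let $e_n$ be the least possible probability of yes at question $n$. We make the questions long enough that $e_n\le2^{-n}$.

Fix a nature policy. Let $S_n$ be the probability that the first $n$ answers are no, and let $S_\infty=\lim_nS_n$. Summation by parts shows that the value is

$$b_1-\sum_{n\ge1}(b_n-b_{n+1})S_n+(f(w)-b)S_\infty .$$

We have $S_n\le\bar S_n:=\prod_{j\le n}(1-e_j)$. So the value is at least $I:=b_1-\sum_n(b_n-b_{n+1})\bar S_n$.

Favouring no for $N$ questions and yes afterwards gives $S_\infty=0$ and value at most $I+b_{N+1}-b$. Hence $I$ is the infimum. Attaining it requires $S_n=\bar S_n$ for all $n$ and $S_\infty=0$. This is impossible, since $\prod_j(1-e_j)>0$. ∎

**Lemma 2.** *If the index of $f$ exceeds $m$, there are an instance on the test model and an $\varepsilon>0$ with no relaxed $m$-state $\varepsilon$-best response.*

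*Proof.* Take words $u_0,\dots,u_m$ with nonconstant, pairwise inequivalent residuals $f_0,\dots,f_m$. Each $f_i$ defines a nonzero linear functional on the finitely supported signed measures of total mass zero on $C^\omega$. None of these functionals is a positive multiple of another.

For $j<k$, some such measure is therefore negative on $f_j$ and positive on $f_k$. Normalizing its positive and negative parts gives finitely supported distributions $\nu_{jk}$ and $\nu'_{jk}$ with

$$\nu_{jk}(f_j)\le\nu'_{jk}(f_j)-d,\qquad \nu_{jk}(f_k)\ge\nu'_{jk}(f_k)+d.$$

Here $d>0$ can be chosen common to all $J=\binom{m+1}2$ pairs.

The program draws $i$ uniformly, outputs $u_i$, and moves to a silent memory state $x^*$ that does not depend on $i$. It then draws a pair $j<k$ uniformly and asks a question of length one. It outputs a word drawn from $\nu_{jk}$ after yes, and from $\nu'_{jk}$ after no. An unrestricted nature optimizes the probability of yes separately for each $(i,j,k)$. The optimum is $3/4$ for $i=j$ and $1/4$ for $i=k$.

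Now fix a relaxed $m$-state policy. For each $i$, some state $q_i\in Q$ has conditional probability at least $1/m$ on arrival at $x^*$. Two of these coincide, say $q_j=q_k$. Given this state and the pair $(j,k)$, the probability $y$ of yes does not depend on $i$. The policy's value thus exceeds the optimum by at least

$$\frac{d\,(3/4-y)+d\,(y-1/4)}{m(m+1)J}=\frac{d}{2m(m+1)J}.\qquad∎$$

## B Approximate Best Responses

This appendix proves Theorem 2 and Proposition 1. Again, (a)⇒(b) is immediate.

### B.1 Necessity

**Lemma 3 (Deletion block).** *For every finite word $u$ and every $\eta\in(0,1)$, there is a program block of bounded duration that may output copies of $u$ and may abort, such that:*

1. *Under some nature policy, with probability at least $1-3\eta$, it outputs exactly one copy and does not abort.*
2. *Under every relaxed 1-state policy, the probability that it outputs at least one copy and does not abort is at most $5\eta$.*

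*Proof.* Put $M=\eta^{-2}$ and $L=4M+4/\eta$. Choose an integer $k\ge4^L/\eta$, and then an integer $d$ with $k2^{-d}\le\eta$.

The block traverses the complete $d$-ary tree of depth $k$ in depth-first order. At an inner node it considers each child in turn:

- With probability $1/2$, it *offers* the child by asking a question. Otherwise it skips the child.
- After yes it enters the child, and after no it skips the child.
- On entering a child, it aborts with probability $\eta/k$.
- On entering a leaf without aborting, it outputs $u$.

The memory holds only the position in the traversal and the progress of the current instruction. In particular, it does not record whether earlier children were entered. We make the questions long enough that nature can obtain all its desired answers with probability at least $1-\eta$.

For part 1, nature favours yes until a leaf is entered, and no afterwards. This fails only if an answer is wrong, one of the first $k$ entries aborts, or one of the $k$ inner nodes on the way offers no child. Each of these has probability at most $\eta$.

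For part 2, fix a relaxed 1-state policy. Each question is asked at most once, and the law of its answer depends only on its position. We can therefore sample all offers, answers and abort coins independently in advance.

Call a non-root node *open* if it is offered and answered yes. Nodes are open independently, each with probability at most $1/2$. Let $N_j$ count the nodes of depth $j$ joined to the root through open nodes, with $N_0=1$. Unless it aborts, the block enters exactly these nodes.

Consider a sum $N$ of independent Bernoulli variables, each with parameter at most $1/2$. If $\mathbb EN\ge L$, Chebyshev's inequality gives $\Pr(N\le2M)\le4/\mathbb EN\le\eta$. If $\mathbb EN<L$, then $\Pr(N=0)\ge4^{-L}$, since $1-q\ge4^{-q}$ on $[0,1/2]$. In both cases,

$$\Pr(N\le2M)\le\eta+4^L\Pr(N=0).$$

Apply this to $N_j$, conditionally on the earlier levels, on the event $N_{j-1}>0$. The events $\{N_{j-1}>0,\ N_j=0\}$ are disjoint, so

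$$\sum_{j=1}^k\Pr(1\le N_j\le2M)\le\eta k+4^L\le2\eta k.\tag{2}$$

If $N_k\ge1$ and $\sum_{j=1}^kN_j\le Mk$, then at least $k/2$ levels satisfy $1\le N_j\le2M$. By (2) and Markov's inequality, this has probability at most $4\eta$. If instead $\sum_{j=1}^kN_j>Mk$, the conditional probability of not aborting is at most $(1-\eta/k)^{Mk}\le e^{-1/\eta}\le\eta$. Adding the two cases proves part 2. ∎

*Proof of (b)⇒(c).* A constant $f$ is a monotone stopping objective, so let $f$ be nonconstant. By Lemma 2, its index is one. Hence, for each colour $c$,

$$f(cw)=r(c)+\lambda(c)f(w)\quad\text{for all }w,\tag{3}$$

with $\lambda(c)\ge0$. The oscillation of a residual is at most that of $f$, so $\lambda(c)\le1$. If $\lambda(c)=1$, then iterating (3) and using boundedness gives $r(c)=0$. Thus adding or removing a finite prefix from $C_1^*$ does not change $f$.

We claim that $f(w')\le f(w)$ whenever $w\in C_1^\omega$ and $w'$ is an infinite subsequence of $w$. Write $w=u_1c_1u_2c_2\cdots$ and $w'=c_1c_2\cdots$. In stage $i$, the agent runs the block for $u_i$ with parameter $\eta2^{-i}$ and then outputs $c_i$. If the block aborts, the agent outputs $c_ic_{i+1}\cdots$ and asks no more questions.

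Fix any relaxed 1-state policy. By Lemma 3 and the Borel–Cantelli lemma, almost surely either some block aborts or only finitely many blocks produce output. In both cases the colour word lies in $C_1^\omega$ and shares a suffix with $w'$. The value is therefore exactly $f(w')$.

An unrestricted nature produces $w$ with probability at least $1-3\eta$. So (b) implies $f(w')\le f(w)+3\eta(\sup f-\inf f)$. Letting $\eta\to0$ proves the claim.

Now let $w,w'\in C_1^\omega$ with $\mathrm{Inf}(w')\subseteq\mathrm{Inf}(w)$. Some suffix of $w'$ is a subsequence of $w$, so $f(w')\le f(w)$. Hence $f=\varphi\circ\mathrm{Inf}$ on $C_1^\omega$ for a monotone $\varphi$.

Finally, put $R(c)=r(c)/(1-\lambda(c))$ for $c\notin C_1$, and iterate (3) along an arbitrary word. If infinitely many letters lie outside $C_1$, the remainder tends to zero. Otherwise it eventually equals $\Lambda_\infty\varphi(\mathrm{Inf}(w))$. This is the form in Definition 3. ∎

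*Proof of Proposition 1.* Use the staged program above with $c_i=1$ and $u_i=0^{n_i}$. Omit the padding, which served only to neutralize clocks, and give every formerly silent step reward $1$.

The time before the first output of $u_i$ is now bounded independently of $n_i$. Choose $n_i$ at least $i$ times this bound. Against every map $X\to\mathcal U$, almost surely only finitely many zeros occur, so the value is $1$. An unrestricted nature obtains every $u_i$ with probability at least $1-3\eta$, and then the limit inferior of the averages is $0$. Take $\eta<\min(1,\varepsilon/3)$. ∎

### B.2 Sufficiency

We begin with a reduction that applies to all stopping objectives.

For each $c\notin C_1$, add to the nature MDP an absorbing state with a fresh colour $\hat c$. From a state of colour $c$, move there with probability $1-\lambda(c)$, and otherwise move as before. Almost surely, the set $\mathrm{Inf}$ of recurring colours then belongs to

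$$\mathcal F=\{F:\emptyset\ne F\subseteq C_1\}\cup\{\{\hat c\}:c\notin C_1\}.$$

With $\varphi(\{\hat c\})=R(c)$, each policy's expectation of $\varphi(\mathrm{Inf})$ equals its original value.

After a decreasing affine rescaling, nature *maximizes* the expectation of $g=\psi(\mathrm{Inf})$, where $\psi\colon\mathcal F\to(0,1)$. If $\varphi$ is monotone, then $\psi$ is nonincreasing under inclusion.

We may assume that $\psi$ is injective. To see this, number the colours and add $\xi\sum_{i\notin F}2^{-i}$ to $\psi(F)$. For all sufficiently small $\xi>0$, this makes $\psi$ injective. It preserves monotonicity and changes each value by at most $\xi$.

Fix $\eta\in(0,1)$ smaller than half of every gap between values of $\psi$. Let $v(z)$ be the supremum of $\mathbb Eg$ from $z$, and let $v^*=\sum_z\mu(z)v(z)$ be the optimal value. Below, a *stationary* policy assigns one extreme point to each state.

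**Lemma 4.** *Suppose that play ends on certain states or transitions with a reward in $[0,1]$, and that infinite plays earn $0$. For finitely many initial distributions and any $\zeta>0$, one stationary policy is $\zeta$-optimal for all of them.*

*Proof.* Fix a $\zeta/2$-optimal policy for each distribution. Discount the reward by a factor $\beta<1$ so close to $1$ that each of them loses at most $\zeta/2$. The discounted Bellman operator is a contraction whose fixed point is the optimal discounted value. Choosing an extreme maximizer at each state attains this value from every state. Removing the discount can only increase the reward. ∎

Give $z$ the *label* $\ell(z)=F$ if $|v(z)-\psi(F)|<\eta$ and $z$ is silent or has a colour in $F$. Each state has at most one label. Let $E$ be the event that $\ell(z_t)=\mathrm{Inf}$ for all large $t$.

**Lemma 5.** *Under every policy and from every state, $v(z_t)$ converges almost surely to a limit $v_\infty\ge g$. From $\mu$, some policy $\theta^\circ$ satisfies $\mathbb Eg\ge v^*-\eta$ and $\Pr(E)\ge1-\eta$.*

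*Proof.* The payoff $g$ ignores finite prefixes. Nature may take any first step and then continue nearly optimally, so $v(z)\ge\mathbb E_{z,p}[v]$. Thus $v(z_t)$ is a bounded supermartingale and converges. The conditional expectation of $g$ at time $t$ is at most $v(z_t)$, and it tends to $g$ by Lévy's theorem. Hence $v_\infty\ge g$.

Choose $\theta^\circ$ with $\mathbb Eg\ge v^*-\eta^2$. Then $\mathbb E[v_\infty-g]\le\eta^2$, so $v_\infty-g<\eta$ with probability at least $1-\eta$. Colours outside $\mathrm{Inf}$ eventually stop occurring, so this event implies $E$ almost surely. ∎

*Proof of (c)⇒(a).* For labelled $z$, let $h(z)$ be the supremum of the probability of keeping the label $\ell(z)$ forever. Put $h=0$ on unlabelled states. Let $\theta_h$ be a stationary policy that maximizes $\mathbb E_{z,p}[h(z')\,\mathbf 1\{\ell(z')=\ell(z)\}]$ at each labelled $z$. This maximum is at least $h(z)$.

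Under $\theta_h$ from a labelled state $z$, the process

$$M_t=h(z_t)\,\mathbf 1\{\text{the label is unchanged up to time }t\}$$

is therefore a submartingale in $[0,1]$. It follows that $\theta_h$ keeps the label forever with probability at least $h(z)$. The maximal inequality for the nonnegative supermartingale $1-M_t$ gives

$$\Pr(M_t<1-\eta\text{ for some }t)\le(1-h(z))/\eta.\tag{4}$$

Under any policy, $h(z_t)\to1$ almost surely on the event that the label is eventually defined and constant. Indeed, fix $n$ and consider the event that the label is defined and constant from time $n$ on. For $t\ge n$, its conditional probability is at most $h(z_t)$. By Lévy's theorem, this conditional probability tends to $1$ on the event.

Put $B=\{h\ge1-\eta\}$ and $B'=\{h\ge1-\eta^2\}\subseteq B$. Consider an auxiliary problem in which nature must follow $\theta_h$ on $B$. Play ends at the first state $z\in B'$, with reward $\psi(\ell(z))$.

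To bound its value, follow $\theta^\circ$ until the first visit to $B$, at time $T$, and follow $\theta_h$ afterwards. Under $\theta^\circ$, we have $T<\infty$ almost surely on $E$. Therefore

$$v^*-2\eta\le\mathbb E_{\theta^\circ}[g;\,T<\infty]\le\mathbb E[v(z_T);\,T<\infty]\le\mathbb E[\psi(\ell(z_T));\,T<\infty]+\eta .$$

From $z_T$, the policy $\theta_h$ keeps the label forever with probability at least $1-\eta$, and on that event it almost surely reaches $B'$. The auxiliary value is thus at least $v^*-4\eta$. By Lemma 4, some stationary policy that agrees with $\theta_h$ on $B$ has auxiliary value at least $v^*-5\eta$.

Run this policy forever. After reaching a state of $B'$ with label $F$, it stays in $B$ with label $F$ with probability at least $1-\eta$, by (4). Then $\mathrm{Inf}\subseteq F$, so $g\ge\psi(F)$ by monotonicity. Hence $\mathbb Eg\ge v^*-6\eta$. Since $\xi$ and $\eta$ can be arbitrarily small, (a) follows. ∎

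## C Best Responses with One Additional Bit

We keep the reduction and notation of Appendix B.2, without assuming monotonicity. We also use Ornstein's theorem [4]: in an MDP with countably many states and a goal state, for every $\zeta>0$, one deterministic stationary policy reaches the goal from every state with at least $1-\zeta$ times the supremal probability.

*Proof of Theorem 3.*

**Recurrent plays.** By compactness and graph preservation, each possible transition $z\to z'$ has a probability bounded away from zero over nature's choices. Almost surely, if a state is visited infinitely often, then so is each of its successors.

Almost every play is therefore of one of two kinds. It is *transient* if it visits every state finitely often. Otherwise it *recurs in* a closed, strongly connected set $K$, meaning that it visits every state of $K$ infinitely often. Then $\mathrm{Inf}$ is the set $F_K$ of colours in $K$. There are countably many such sets $K$. Call $K$ *attainable* if some policy, from some state, recurs in $K$ with positive probability.

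Let $K$ be attainable, fix $z^*\in K$, and let $\rho(z)$ be the supremal probability of reaching $z^*$ from $z$. The supremal probability of returning to $z^*$ is $1$, since otherwise $z^*$ would almost surely be visited finitely often. The lower bounds on transition probabilities force $\rho=1$ at every successor of $z^*$. In the same way, $\rho=1$ passes from any other state to its successors. So $\rho=1$ on $K$.

By Lemma 4, this remains true when nature uses only extreme points. Ornstein's theorem then gives a stationary policy $\theta_K$ that reaches $z^*$ with probability at least $1/2$ from every state of $K$. By Lévy's theorem, it visits $z^*$ infinitely often almost surely, and so it recurs in $K$.

Nature can thus move almost surely between any two states of $K$. Hence $v$ has a constant value $v_K$ on $K$. From $K$, Lemma 5 gives $g\le v_K$ almost surely under every policy, while $\sup\mathbb Eg=v_K$. As $\psi$ has finitely many values, $v_K$ is one of them.

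Replace each attainable $K$ with $v_K=\psi(F_K)$ by an infinite deterministic path of new states that cycles through the colours of $F_K$. This leaves $v$ unchanged on all other states. Any policy for the modified MDP yields one of equal value in the original, by using $\theta_K$ on each replaced set.

Apply Lemma 5 in the modified MDP. Every remaining attainable $K$ satisfies $|v_K-\psi(F_K)|>\eta$. Consequently, almost every play in $E$ is transient.

**Phases.** Let $c_0,c_1,\dots$ list all colours, including the fresh ones, cyclically. For finite sets $Z_i$ chosen below, put

$$G_i=\{z\notin Z_i:\ z\text{ is labelled, and }z\text{ has colour }c_i\text{ or }c_i\notin\ell(z)\}.$$

Let $T_{-1}=0$, and let $T_i$ be the first time strictly after $T_{i-1}$ at which the play is in $G_i$. *Phase $i$* consists of the times $T_{i-1}\le t<T_i$. On transient plays in $E$, all $T_i$ are finite.

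We choose finite sets in the order $Z_0,Y_0,Z_1,Y_1,\dots$, with $Y_0\subseteq Y_1\subseteq\cdots$. Under $\theta^\circ$, they will satisfy the following on $E$, outside an event of probability at most $\eta$:

1. The label is constant from time $T_0$ on.
2. For every $i$, the states $z_0,\dots,z_{T_i}$ lie in $Y_i$.
3. For every $i$, the play avoids $Y_i$ from time $T_{i+1}$ on.

Give these countably many requirements positive error allowances that sum to $\eta$. Requirement 2 can be met because a random finite subset of a countable set lies in some fixed finite set with arbitrarily high probability.

For requirement 3, transience gives a time $n$ after which $Y_i$ is avoided, up to an arbitrarily small part of $E$. Choose $Z_{i+1}$ to contain $z_0,\dots,z_n$ with high probability. On that event, $T_{i+1}>n$. For requirement 1, choose $Z_0$ in the same way, using a time by which the label has settled.

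Put $D_i=Y_i\setminus Y_{i-2}$, with $Y_{-1}=Y_{-2}=\emptyset$. A play commits a *violation* if it is outside $D_i$ during phase $i$, or if its label changes or becomes undefined after $T_0$. Its *phase payoff* is $\psi(\ell(z_{T_0}))$ if it completes all phases without a violation, and $0$ otherwise.

A play that completes all phases without a violation has $\mathrm{Inf}=\ell(z_{T_0})$. Indeed, it sees no other colour after $T_0$, and it sees each colour of this label at infinitely many times $T_i$. So the phase payoff never exceeds $g$. By requirements 1–3, its expectation under $\theta^\circ$ is at least $v^*-3\eta$.

**One stationary policy per phase.** Let $W(z,i)$ be the supremal expected phase payoff from state $z$ in phase $i$, given no earlier violation. For $i\ge1$, success pays $\psi(\ell(z))$, so $W$ is well defined. It vanishes for $z\notin D_i$.

View phase $i$ as a problem as in Lemma 4. A violation ends it with reward $0$. Otherwise, a transition into $z'\in G_i$ ends it with reward $W(z',i+1)$. Its value from $z$ is at least $W(z,i)$. Since $D_i$ is finite, some stationary policy $\theta_i$ is $\eta2^{-i-1}$-optimal from every state of $D_i$.

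Play $\theta_i$ in phase $i$. Let $H_n$ be the event that phases $0,\dots,n$ are completed without a violation. Induction on $n$ gives

$$\mathbb E[W(z_{T_n},n+1);\,H_n]\ge v^*-3\eta-\sum_{i=0}^n\eta2^{-i-1}\ge v^*-4\eta .$$

On $H_n$, we have $W(z_{T_n},n+1)\le\psi(\ell(z_{T_0}))$. The events $H_n$ decrease, so the expected phase payoff is at least $v^*-4\eta$. Hence $\mathbb Eg\ge v^*-4\eta$.

**One bit suffices.** Each state lies in at most two of the sets $D_i$, and their indices are consecutive. Until a violation occurs, the current state and the parity of the phase therefore determine the phase $i$. Nature stores this parity, plays $\theta_i$, and flips the bit on a transition into $G_i$. Its behaviour after a violation does not affect the bound, since $g\ge0$. As $\xi$ and $\eta$ can be arbitrarily small, the theorem follows. ∎

*Proof of Corollary 1.* Take the product of the nature MDP with the automaton, which reads the non-silent colours. Colour each non-silent product state by the automaton state it leads to. Acceptance is then a function of $\mathrm{Inf}$.

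The proof of Theorem 3 applies to this product. It used only a countable state space with finitely many colours, attainment of one-step optima at extreme points, and the lower bounds on transition probabilities. Nature stores the automaton state and the bit, which gives $2n$ states. ∎
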